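# On Factoring Tame Lipschitz Functions into Almost Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Tseng introduced almost smooth (AS) functions to cover semismooth functions that, like the Euclidean norm, are not piecewise smooth. The simplest of them, the basic AS functions, have only isolated nonsmooth points. We show that these generate all tame Lipschitz functions by composition. Specifically, let $F:\mathbf R^n\to\mathbf R^m$ be Lipschitz and definable in an o-minimal structure, with a nonsmooth set of dimension $d$. Then $F$ is a smooth mapping followed by at most $d+1$ mappings $(u,v)\mapsto u+H(v)$, each $H$ being definable, Lipschitz, and smooth away from the origin. The bound $d+1$ is sharp. In the subanalytic case we identify the building blocks. A function on a compact subanalytic set is Lipschitz and subanalytic if and only if it is a finite composition of affine functions, subanalytic norms that are smooth away from the origin, and members of one explicit sequence of basic AS functions of three variables. This sequence cannot be omitted. We apply the results to nonsmooth equations and smoothing functions.

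**Key Words.** Almost smooth function, semismooth function, o-minimal structure, subanalytic function, composition, smoothing function.

**AMS Subject Classification.** 03C64, 26B35, 26B40, 32B20, 49J52

## 1 Introduction

Newton methods for nonsmooth equations rest on semismoothness [20], and in practice a function is recognized as semismooth from the way it is assembled out of simpler ones. The classical building blocks are the **piecewise smooth (PS)** functions, the continuous selections from finitely many smooth functions. They are not enough. Rockafellar [22] showed that a PS function of $n\ge2$ variables has no isolated nonsmooth point, which excludes the Euclidean norm.

Qi and Tseng [21] extended this result and sought a framework for the excluded functions. They called a semismooth function **almost smooth (AS)** if its smooth points form a nonempty path-connected subset of each small ball about a nonsmooth point. They called it **basic AS** if $n\ge2$ and its nonsmooth points are isolated. The $p$-norms with $1<p<\infty$ and the Fischer–Burmeister function are basic AS. How far do these building blocks reach? Eigenvalues, projections onto cones, and distance functions can have nonsmooth sets with strata of many dimensions. Do they need further building blocks, of ever greater complexity?

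The natural setting for this question is the class of **tame** functions, by which we mean functions definable in an o-minimal structure [4, 6]. It contains all semialgebraic functions, and its locally Lipschitz members are semismooth [1]. Three kinds of structure theorem are known for such functions.

- Stratification theorems give regularity along and between strata [10, 15, 16, 18].
- Approximation theorems replace a Lipschitz function by a nearby smooth one [8, 17].
- In the subanalytic case, a function is given piecewise by formulas in analytic functions, division, and roots [5, 13, 18].

The third kind is closest to our question. However, those formulas branch between cases and use operations that are not Lipschitz, even when the function itself is Lipschitz. In optimization, a composite form is usually taken as a hypothesis, as with Shapiro's decomposable functions [23] or Griewank's compositions of smooth functions and absolute values [9]. We know of no earlier theorem that gives an exact composite form, with Lipschitz factors having only isolated singularities, for all semialgebraic Lipschitz functions.

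Our first contribution is such a theorem for every o-minimal structure. A definable Lipschitz mapping on $\mathbf R^n$ whose nonsmooth set has dimension $d$ is a smooth mapping followed by at most $d+1\le n$ layers $(u,v)\mapsto u+H(v)$; see Theorem 2. Here $H$ is definable, Lipschitz, and smooth away from the origin, so its components are basic AS. Thus each layer accounts for one dimension of nonsmoothness. The main step is an estimate for mixed differences along a stratum, which lets us collapse the whole stratum to a point without losing the Lipschitz property; see Lemma 3.

Our second contribution makes the building blocks explicit for subanalytic functions on compact subanalytic sets. Such a function is Lipschitz exactly when it is given by a single formula, without branching, in affine functions, subanalytic norms smooth away from the origin, and the functions $\rho_2,\rho_3,\dots$ defined in (7); see Theorem 4. The norms, and their number of variables, depend on the function.

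In Section 4, we show that the number of layers is optimal, that tameness cannot be dropped, and that norms alone do not suffice. We also give applications. Our theorems assert existence, and we obtain no bound on the width of the layers or the length of the formulas. Two technical lemmas are proved in Section 5.

In what follows, **smooth** means $C^1$, $\|\cdot\|$ is the Euclidean norm (also on matrices), and $a_+:=\max\{a,0\}$. **Lipschitz** means globally Lipschitz for the Euclidean distance, and submanifolds are embedded. The **nonsmooth set** $\Sigma_F$ of a mapping $F$ is the complement of the largest open set on which $F$ is smooth. We set $\dim\emptyset:=-1$ and $\operatorname{dist}(x,\emptyset):=\infty$.

**Definable** refers to a fixed o-minimal structure on the real field. We freely use definable choice, $C^r$ cell decomposition for finite $r$, and the inequality $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty definable $A$; see [4, 6]. In particular, $\dim\Sigma_F<n$ for a definable $F$ on $\mathbf R^n$. A definable $L$-Lipschitz function $f$ on $A\subseteq\mathbf R^n$ has the definable Lipschitz extension $x\mapsto\inf_{a\in A}\{f(a)+L\|x-a\|\}$.

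## 2 Tame Functions

**Definition 1** *A mapping $\Phi:\mathbf R^m\times\mathbf R^N\to\mathbf R^m$, $N\ge2$, is a **basic layer** if $\Phi(u,v)=u+H(v)$, where $H:\mathbf R^N\to\mathbf R^m$ is definable, Lipschitz, and smooth on $\mathbf R^N\setminus\{0\}$.*

By [1], each component of $H$ is semismooth, and hence basic AS.

We need two known results. Part (a) below is due to Kurdyka [11] and Kurdyka and Parusiński [12], and part (b) to Fischer [8]. A set $E$ is **quasiconvex** if, for some constant $C$, any $x,y\in E$ are joined in $E$ by an arc of length at most $C\|x-y\|$.

**Theorem 1 (Kurdyka, Parusiński, Fischer)**

**(a)** *Every bounded definable subset of $\mathbf R^n$ is a finite disjoint union of quasiconvex definable smooth submanifolds. Each of them, in suitable orthonormal coordinates $(x',x_n)$, has the form*
$$\{x'\in D,\ x_n=\alpha(x')\}\quad\text{or}\quad\{x'\in D,\ \alpha(x')<x_n<\beta(x')\},\tag{1}$$
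*with $D$ definable and $\alpha,\beta$ definable and Lipschitz.*

**(b)** *Let $f$ be definable and Lipschitz on an open set $\Omega$, and let $\varepsilon:\Omega\to(0,\infty)$ be definable and continuous. Then there is a definable smooth function $g$ on $\Omega$, with bounded gradient, such that $|g-f|<\varepsilon$.*

Our first main result is the following.

**Theorem 2** *Let $F:\mathbf R^n\to\mathbf R^m$ be definable and Lipschitz, and let $d:=\dim\Sigma_F$.*

**(a)** *If $d\ge0$, then $F=\Phi\circ\tilde F$, where $\Phi$ is a basic layer and $\tilde F$ is a definable Lipschitz mapping on $\mathbf R^n$ with $\dim\Sigma_{\tilde F}<d$.*

**(b)** *$F=\Phi_\ell\circ\cdots\circ\Phi_1\circ F_0$, where $\ell\le d+1\le n$, each $\Phi_j$ is a basic layer, and $F_0$ is definable, Lipschitz, and smooth.*

Conversely, every such composition is definable and Lipschitz.

The proof uses three lemmas. The first two are of a standard kind and are proved in Section 5. The second is a form of the wing lemma; compare [15].

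**Lemma 1** *Let $M\subseteq\mathbf R^N$ be a definable $C^r$ submanifold, $2\le r<\infty$.*

**(a)** *There are a definable open set $T_M\supseteq M$ and a definable, $C^{r-1}$, $2$-Lipschitz mapping $\pi:T_M\to M$ that sends each point to a nearest point of $M$. For each compact $K\subseteq M$ there is $\varepsilon>0$ such that $z+w\in T_M$ and $\pi(z+w)=z$ whenever $z\in K$, $w$ is normal to $M$ at $z$, and $\|w\|\le\varepsilon$.*

**(b)** *Every closed definable subset of $\mathbf R^N$ is the zero set of a nonnegative definable smooth Lipschitz function.*

**(c)** *Let $\Omega\subseteq\mathbf R^N$ be open and definable, and let $Y\subseteq M\cap\Omega$ be definable and closed in $\Omega$. If $h:M\to\mathbf R^m$ is definable, smooth, and Lipschitz, then there is a definable Lipschitz $H:\mathbf R^N\to\mathbf R^m$ that is smooth on $\Omega$ and equals $h$ on $Y$.*

**Lemma 2** *Let $U\subseteq\mathbf R^k$ be open and definable, and let $P:U\times(0,1)\to\mathbf R^N$ be bounded and definable. There are a dense open definable $U'\subseteq U$ and a bounded definable smooth $P_0:U'\to\mathbf R^N$ with the following property. For each compact $K\subseteq U'$, the mapping $P=P(\zeta,t)$ is smooth near $K\times\{t\}$ for all small $t>0$, and $\partial_\zeta P(\cdot,t)\to P_0'$ uniformly on $K$ as $t\downarrow0$.*

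The third lemma is the heart of the proof. Verdier's regularity condition [15] leads to bounds for mixed differences of the form $C\|w\|\,\|z-z'\|$, but $C$ may blow up near the frontier of a stratum. We show that a *bounded* change of coordinates on the stratum absorbs this blow-up.

**Lemma 3** *Let $F:\mathbf R^n\to\mathbf R^m$ be definable and Lipschitz, and let $\Sigma\subseteq\mathbf R^n$ be closed and definable, of dimension $k\ge0$. There is a closed definable $Z\subseteq\Sigma$, with $\dim Z<k$, such that $S:=\Sigma\setminus Z$ is a $k$-dimensional $C^3$ submanifold and $F|_S$ is smooth. Moreover, there is a bounded definable $C^3$ embedding $c:S\to\mathbf R^N$ with the following property. For each compact $K\subseteq S$ there is $\varepsilon>0$ such that*
$$\|F(z+w)-F(z)-F(z'+w)+F(z')\|\le\|w\|\,\|c(z)-c(z')\|\tag{2}$$
*for all $z,z'\in K$ and all $w\in\mathbf R^n$ with $\|w\|\le\varepsilon$.*

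**Proof.** Let $L$ be a Lipschitz constant of $F$. Write $\iota(z):=z/\sqrt{1+\|z\|^2}$, which is a bounded embedding of any Euclidean space.

It suffices to find disjoint definable sets $S_1,\dots,S_J$, covering $\Sigma$ up to a set of dimension less than $k$, and bounded definable mappings $c_j$ on $S_j$ with the stated property on compact subsets of $S_j$. Indeed, we can then choose $Z$ so that $S$ is a $C^3$ submanifold, the sets $S_j\setminus Z$ partition $S$ into relatively open sets, and $F$ and $c_j$ are $C^3$ on $S_j\setminus Z$. Pad the $c_j$ with zeros to a common length and put $c(z):=(2Lj,c_j(z),\iota(z))$ on $S_j\setminus Z$. The left side of (2) never exceeds $2L\|w\|$, so (2) also holds for points in different pieces.

If $k=0$, take the $S_j$ to be points. If $k\ge1$, it is enough to treat one $k$-dimensional cell of $\Sigma$. Parametrize it by a definable smooth embedding $\gamma:U\to\mathbf R^n$, with $U\subseteq\mathbf R^k$ open. Let $B$ be the open unit ball of $\mathbf R^n$, and put
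$$u(\zeta,t,\sigma):=\frac{F(\gamma(\zeta)+t\sigma)-F(\gamma(\zeta))}{t},\qquad(\zeta,t,\sigma)\in U\times(0,1)\times B.$$
This mapping is bounded, locally Lipschitz, and $L$-Lipschitz in $\sigma$. It is smooth on an open definable set $D$ of full measure.

Fix $(\zeta,t)$ for which the fiber $D_{\zeta,t}:=\{\sigma:(\zeta,t,\sigma)\in D\}$ is nonempty. The matrices $\partial_\zeta u(\zeta,t,\sigma)$, $\sigma\in D_{\zeta,t}$, form a bounded set in a space of dimension $q:=mk$. Choose among them a basis of their span whose volume is at least half the supremum of such volumes. By Cramer's rule, each of the matrices is a combination of this basis with coefficients in $[-2,2]$.

Allowing repetitions and using definable choice, we obtain definable points $\sigma_1(\zeta,t),\dots,\sigma_q(\zeta,t)\in D_{\zeta,t}$ whose matrices have this spanning property. Put
$$u_i(\zeta,t):=u(\zeta,t,\sigma_i(\zeta,t)),\qquad P:=(\sigma_1,u_1,\dots,\sigma_q,u_q),$$
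with $P:=0$ where the fiber is empty. Then $P$ is bounded and definable. Suppose that $(\zeta,t,\sigma)\in D$ and that $P$ is smooth near $(\zeta,t)$. The chain rule gives
$$\partial_\zeta u(\zeta,t,\sigma_i)=\partial_\zeta u_i-\partial_\sigma u(\zeta,t,\sigma_i)\,\partial_\zeta\sigma_i,$$
and hence
$$\|\partial_\zeta u(\zeta,t,\sigma)v\|\le2q(1+L)\|\partial_\zeta P(\zeta,t)v\|\qquad\forall v\in\mathbf R^k.\tag{3}$$

Apply Lemma 2 to $P$ and let $b:=(P_0,\iota)$, a bounded definable smooth embedding of $U'$. On a compact subset of $U'$, the quantity $\|b'(\zeta)v\|$ is at least a fixed positive multiple of $\|v\|$. Hence $\|\partial_\zeta P(\zeta,t)v\|\le2\|b'(\zeta)v\|$ there for all small $t$. Let $C_1:=4q(1+L)$. For each compact $K'\subseteq U'$ and all sufficiently small $t$, we deduce from (3) that
$$\|u(\beta(1),t,\sigma)-u(\beta(0),t,\sigma)\|\le C_1\operatorname{length}(b\circ\beta)\tag{4}$$
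for all $\sigma\in B$ and all Lipschitz arcs $\beta:[0,1]\to K'$. To justify the integration, note that by Fubini's theorem almost every small translate of the arc $s\mapsto(\beta(s),t,\sigma)$ lies in $D$ for almost all $s$. Integrate along such translates, using the derivative bound on a compact neighborhood of $K'$, and pass to the limit.

Finally, decompose the bounded manifold $b(U')$ by Theorem 1(a). Discard the pieces of dimension less than $k$. Each remaining piece is $b(V)$ with $V$ open, and is quasiconvex with some constant $C_0\ge1$.

Every point of $V\times V$ has a neighborhood whose pairs $(\zeta,\zeta')$ can be joined, within one compact subset of $V$, by Lipschitz arcs $\beta$ satisfying
$$\operatorname{length}(b\circ\beta)\le2C_0\|b(\zeta)-b(\zeta')\|.$$
Near a diagonal point, use line segments. Near any other point, use one arc supplied by quasiconvexity, prolonged by two short segments. For compact $K\subseteq V$, finitely many such neighborhoods cover $K\times K$. Taking $t=2\|w\|$ and $\sigma=w/t$ in (4), we obtain the required property for $S_j:=\gamma(V)$ and $c_j:=4C_0C_1\,b\circ\gamma^{-1}$. $\square$

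**Proof of Theorem 2.** Part (b) follows by repeating (a). To prove (a), apply Lemma 3 to $\Sigma=\Sigma_F$, and let $\pi:T_S\to S$ be given by Lemma 1(a).

*Step 1: A thin tube around $S$.* Put $\eta(z):=\min\{\operatorname{dist}(z,Z),1/(1+\|z\|)\}$. The sets $K_s:=\{z\in S:\eta(z)\ge s\}$, $s>0$, are compact. Let $\varepsilon(s)$ be the supremum of those $\varepsilon\in(0,s]$ for which the conclusions of Lemma 1(a) and Lemma 3 hold with $K=K_s$, and for which
$$\varepsilon\|c(z)-c(z')\|\le\|z-z'\|\qquad\forall z,z'\in K_s.\tag{5}$$
Since $c$ is Lipschitz on compact subsets of $S$, we have $\varepsilon(s)>0$. Also, $\varepsilon(\cdot)$ is definable and nondecreasing. Thus
$$\delta(z):=\tfrac12\inf_{s>0}\{\varepsilon(s)+|s-\eta(z)|\}$$
is definable and continuous on $S$, and $0<\delta(z)<\varepsilon(\eta(z))\le\eta(z)$.

For $x\in T_S$, write $z=\pi(x)$ and $w=x-z$, so that $w$ is normal to $S$ at $z$. Define
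$$T:=\{x\in T_S:\|w\|<\delta(z)\},\qquad T':=\{x\in T_S:\|w\|\le\delta(z)/2\}.$$
Then $T$ is open, $T\cap Z=\emptyset$, and $T'$ is a neighborhood of $S$.

The set $T'\cup Z$ is closed. Indeed, let $x_i=z_i+w_i\in T'$ converge to $x$. Along a subsequence, $z_i\to z\in\Sigma$. If $z\in Z$, then $w_i\to0$ and $x\in Z$. If $z\in S$, then $x-z$ is a normal vector of length at most $\delta(z)/2$, so $x\in T'$.

*Step 2: Collapsing $S$ to a point.* On $T$, define
$$\Gamma(x):=\big(w,\ w\,c(z)^T\big),\qquad\Delta(x):=F(x)-F(z).$$
Take $x=z+w$ and $x'=z'+w'$ in $T$, with $\|w\|\le\|w'\|$. Since $c$ is bounded, $\|\Gamma(x)-\Gamma(x')\|$ lies between two fixed positive multiples of
$$\|w-w'\|+\|w\|\,\|c(z)-c(z')\|.\tag{6}$$
For $s:=\min\{\eta(z),\eta(z')\}$, we have $z,z'\in K_s$ and $\|w\|<\varepsilon(s)$. By (5) and Lemma 1(a), the quantity (6) is at most $5\|x-x'\|$. So $\Gamma$ is Lipschitz. By (2), with $L$ a Lipschitz constant of $F$,
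$$\|\Delta(x)-\Delta(x')\|\le\|w\|\,\|c(z)-c(z')\|+L\|w-w'\|\le C\|\Gamma(x)-\Gamma(x')\|$$
for some constant $C$.

On $T\setminus S$, the mapping $\Gamma$ is a $C^2$ embedding. This is because $x\mapsto(w,z)$ and $c$ are embeddings, while $(w,\xi)\mapsto(w,w\xi^T)$ has the smooth left inverse $(w,W)\mapsto(w,W^Tw/\|w\|^2)$ for $w\ne0$. Thus $M:=\Gamma(T\setminus S)$ is a definable $C^2$ submanifold that misses the origin. The mapping $h:=\Delta\circ\Gamma^{-1}$ is Lipschitz on $M$ by the last estimate. It is smooth because $T\setminus S$ misses $\Sigma_F$.

The set $Y:=\Gamma(T'\setminus S)$ is closed in the complement of the origin. Indeed, suppose that $x_i\in T'$ and $\Gamma(x_i)$ has a nonzero limit. Then $w_i$ has a nonzero limit, so $\eta(z_i)$ stays away from zero. Hence the $z_i$ lie in a compact subset of $S$, and a subsequence of $x_i$ converges in $T'\setminus S$.

*Step 3: Extension.* Add one coordinate and apply Lemma 1(c) to $M\times\{0\}$ and $Y\times\{0\}$. We obtain a definable Lipschitz mapping $H$, smooth away from the origin, such that
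$$H(\Gamma(x),0)=\Delta(x)$$
on $T'\setminus S$, and hence on $T'$ by continuity.

Next apply Lemma 1(c) to $\Gamma$, with $T$, $T'$, $\mathbf R^n\setminus Z$ in the roles of $M$, $Y$, $\Omega$. We obtain a definable Lipschitz $\tilde\Gamma$ on $\mathbf R^n$ that is smooth off $Z$ and equals $\Gamma$ on $T'$. Let $\tau$ be given by Lemma 1(b), with zero set $T'\cup Z$. Put
$$G:=(\tilde\Gamma,\tau),\qquad g:=F-H\circ G.$$

Both mappings are definable and Lipschitz, and $G$ is smooth off $Z$. On $T'$ we have $g=F\circ\pi$, so $g$ is smooth near $S$. If $x\notin S\cup Z$, then either $\tau(x)>0$ or $x\in T'\setminus S$. In both cases $G(x)\ne0$, so $g$ is smooth near $x$.

Thus $\tilde F:=(g,G)$ satisfies $\Sigma_{\tilde F}\subseteq Z$, and $F=\Phi\circ\tilde F$ with $\Phi(u,v):=u+H(v)$. $\square$

## 3 Subanalytic Functions

Theorem 2 reduces tame nonsmoothness to isolated nonsmooth points, but says little about what happens at those points. For subanalytic functions we can say much more. In this section, *definable* means globally subanalytic, that is, definable in the structure $\mathbf R_{\rm an}$ [6]. This covers all semialgebraic sets and all bounded subanalytic subsets of $\mathbf R^n$.

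For an integer $p\ge2$, define the **root function** $\rho_p:\mathbf R^3\to\mathbf R$ by $\rho_p(0):=0$ and
$$\rho_p(u,v,w):=u\,\lambda^{1-1/p},\qquad\lambda:=\Big\|\Big(\frac vr,\ \frac{u^p}{r^p},\ r^p\Big)\Big\|,\qquad r:=\|(u,v,w)\|.\tag{7}$$
It is semialgebraic, continuous, and analytic away from the origin. On bounded sets, $\lambda$ is bounded and $\|\nabla\lambda\|=O(1/r)$. Since $|u|\le r\lambda^{1/p}$, the gradient of $\rho_p$ is bounded on bounded sets. So $\rho_p$ is locally Lipschitz, and hence basic AS.

**Definition 2** *A **smooth norm** is a definable norm on some $\mathbf R^m$, $m\ge2$, that is smooth away from the origin. The **elementary functions** form the smallest class of real-valued functions on Euclidean spaces that contains the affine functions, the smooth norms, and the root functions, and that contains $h(e_1,\dots,e_m)$ whenever it contains $h,e_1,\dots,e_m$.*

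Elementary functions are definable and locally Lipschitz. Since $|t|=\|(t,0)\|$, they are closed under finite maxima and minima.

We use the preparation theorem of Parusiński [18] and Lion and Rolin [13], in the form given in [3, Definitions 2.2 and Proposition 2.7].

**Theorem 3 (Parusiński, Lion, Rolin)** *Let $\mathcal F$ be a finite family of definable functions on a bounded definable subset of $\mathbf R^n$. This set has a finite partition into definable cells such that the following holds on each open cell. There is a bounded definable analytic function $\theta(x')$ on the base of the cell such that $t:=x_n-\theta(x')$ does not vanish, and each member of $\mathcal F$ has the form*
$$a(x')\,|t|^{q}\,V\big(b_1(x')|t|^{q_1},\dots,b_l(x')|t|^{q_l}\big).\tag{8}$$
*Here $a,b_j$ are definable and $q,q_j\in\mathbf Q$. The argument of $V$ is bounded, and $V$ is analytic and nonzero near the closure of its range.*

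Our second main result is the following.

**Theorem 4** *Let $K\subseteq\mathbf R^n$ be compact and subanalytic. A function $f:K\to\mathbf R$ is Lipschitz and has a subanalytic graph if and only if it is the restriction of an elementary function.*

The proof is by induction on $n$. We choose bi-Lipschitz coordinates in which $f$ and its derivatives are analytic functions of bounded monomials (Lemma 4). We integrate the derivative of $f$ in the *smallest* coordinate (Lemma 5) and show that the resulting primitive is elementary (Lemma 6). What remains of $f$ depends on fewer variables.

To avoid tracking repeated subdivisions, we work with an ultrafilter $\mathcal U$ of definable subsets of $\mathbf R^n$ that contains a bounded set. Every finite definable partition of a member of $\mathcal U$ has exactly one piece in $\mathcal U$. A property holds **eventually** if it holds on a member of $\mathcal U$. We identify functions that are eventually equal, and in Lemmas 4–6 all relations, as well as the words "bounded" and "elementary", are understood eventually.

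Write $u\preceq v$ if $|u|\le C|v|$ eventually, for some constant $C$. Any two definable functions are comparable under $\preceq$, and a bounded one has a limit along $\mathcal U$. We call $\mathcal U$ **generic** if all its members have dimension $n$. In that case every member contains an open cell belonging to $\mathcal U$, and every definable function is eventually smooth. The image of a generic ultrafilter under a coordinate projection or a definable homeomorphism of $\mathbf R^n$ is generic.

Given positive definable functions $y_1,\dots,y_n$, a **monomial** is a product $y_1^{\alpha_1}\cdots y_n^{\alpha_n}$ with $\alpha\in\mathbf Q^n$. Let $\mathcal R$ be the ring of functions $\Theta(m)$, where $m$ is a finite tuple of bounded monomials and $\Theta$ is analytic near $\lim m$. An analytic function of members of $\mathcal R$, defined near their limit, is again in $\mathcal R$. A **unit** is a member of $\mathcal R$ with nonzero limit.

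A function is **prepared** if it is zero or is a monomial times a unit. Products, quotients, and rational powers of absolute values of nonzero prepared functions are prepared. A bounded prepared function belongs to $\mathcal R$.

The next lemma is a preparation theorem with Lipschitz centers. The idea of choosing a direction in which the center is Lipschitz comes from the theory of Lipschitz stratifications [16, 18]; see also [10]. The use of coordinate directions alone follows Pawłucki [19].

**Lemma 4** *Let $\mathcal U$ be generic and let $\mathcal F$ be a finite family of definable functions. After a permutation of the variables, there are definable Lipschitz functions $\vartheta_i:\mathbf R^{i-1}\to\mathbf R$ and signs such that the functions*
$$y_i:=\pm\big(x_i-\vartheta_i(x_1,\dots,x_{i-1})\big),\qquad i=1,\dots,n,$$
*are positive, and all members of $\mathcal F$ and all first partial derivatives of the $\vartheta_i$ are prepared.*

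**Proof.** We use induction on $n$, the case $n=0$ being trivial. Apply Theorem 3 $n$ times, with each $x_i$ in turn as the last variable, and keep the cell that belongs to $\mathcal U$. Let $\theta_i$ be the resulting center, and let $W_i\subseteq\mathbf R^n$ be its graph, a bounded definable smooth hypersurface.

Any such hypersurface $W$ is covered by finitely many graphs of definable Lipschitz functions over coordinate hyperplanes. To see this, consider the relatively open part of $W$ where the $j$th component of the unit normal exceeds $1/(2n)$ in absolute value. These parts cover $W$. By cell decomposition, the $j$th part is, up to a set of dimension less than $n-1$, a finite union of graphs in the direction $x_j$ of smooth functions with bounded gradient on open sets. By Theorem 1(a), we may take these open sets to be quasiconvex. The functions are then Lipschitz and extend to the whole hyperplane. The union of the extended graphs is closed and contains a dense subset of $W$, so it contains $W$.

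Cover $W_1\cup\dots\cup W_n$ in this way. One of the finitely many graphs is eventually nearest to $x$. After permuting the variables, it has the form $x_n=\vartheta_n(x')$. Put $y_n:=|x_n-\vartheta_n(x')|$, which is positive by genericity, and put $t:=x_n-\theta_n(x')$. Since $\vartheta_n$ is Lipschitz,
$$y_n\preceq\operatorname{dist}(x,\operatorname{graph}\vartheta_n)\le\operatorname{dist}(x,W_n)\le|t|.\tag{9}$$

Apply the induction hypothesis, in the variables $x'$, to the functions $a,b_j$ in (8), the difference $\kappa:=\vartheta_n-\theta_n$, and the partial derivatives of $\vartheta_n$. This gives $y_1,\dots,y_{n-1}$.

We claim that $t=\pm y_n+\kappa$ is prepared. If $\kappa\preceq y_n$, then $t=y_n(\pm1+\kappa/y_n)$. The second factor lies in $\mathcal R$, and it is a unit by (9). Otherwise $y_n/\kappa$ has limit zero, and $t=\kappa(1\pm y_n/\kappa)$ is again prepared.

The arguments of $V$ in (8) are therefore bounded and prepared. So the last factor of (8) is a unit, and (8) is prepared. $\square$

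The mapping $x\mapsto y$ is a definable bi-Lipschitz homeomorphism of $\mathbf R^n$, so we may use $y_1,\dots,y_n$, in any order, as coordinates. The next proof separates out the term that would integrate to a logarithm, as in [14].

**Lemma 5** *Let $\mathcal U$ be generic and let $y$ be such coordinates. If $f$ and $\partial f/\partial y_n$ belong to $\mathcal R$, then $\partial(f-y_n\varphi)/\partial y_n=0$ for some $\varphi\in\mathcal R$.*

**Proof.** Write $f=\Lambda(m)$ and $\partial f/\partial y_n=\Psi(m)$ with a common tuple $m=(m_1,\dots,m_l)$. Let $\bar m:=\lim m$, let $a_j$ be the exponent of $y_n$ in $m_j$, and let $X:=\sum_ja_j\xi_j\,\partial/\partial\xi_j$, a vector field on $\mathbf R^l$. For $\Theta$ analytic near $\bar m$,
$$\frac{\partial}{\partial y_n}\big(y_n\Theta(m)\big)=(\Theta+X\Theta)(m).$$
If $X(\bar m)\ne0$, then $X$ is a coordinate vector field in suitable analytic coordinates near $\bar m$. So $\Theta+X\Theta=\Psi$ has an analytic solution, and we take $\varphi:=\Theta(m)$.

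Suppose that $X(\bar m)=0$, that is, $\bar m_j=0$ whenever $a_j\neq0$. Then $X(\xi-\bar m)^\gamma=(a^T\gamma)(\xi-\bar m)^\gamma$ for each multi-index $\gamma$. Let $\Lambda_\nu$ and $\Psi_\nu$ be the sums of the terms with $a^T\gamma=\nu$ in the Taylor series of $\Lambda$ and $\Psi$ at $\bar m$. Let $q$ be a common denominator of the $a_j$. Since $|1+\nu|\ge1/q$ for $\nu\ne-1$, the series
$$\Theta:=\sum_{\nu\ne-1}\frac{\Psi_\nu}{1+\nu}$$
converges near $\bar m$, and $\Theta+X\Theta=\Psi-\Psi_{-1}$. It remains to show that $\Psi_{-1}(m)=0$.

Take an open member of $\mathcal U$ on which both formulas hold and $m$ lies in an open polydisc of convergence of both Taylor series. Fix a point $y$ in it, and replace $y_n$ by $s^qy_n$ with $s$ near $1$. Then $f$ becomes $\sum_\nu\Lambda_\nu(m(y))s^{q\nu}$, and its derivative in $s$ is
$$q\,y_n\sum_\nu\Psi_\nu(m(y))\,s^{q\nu+q-1}.$$
Both are Laurent series that converge in an annulus about the unit circle. The second is the derivative of the first near $s=1$, and hence on the whole annulus. So its coefficient of $s^{-1}$ vanishes, which gives $\Psi_{-1}(m(y))=0$. $\square$

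The norms and root functions enter through the following lemma.

**Lemma 6** *Let $y_1\ge\dots\ge y_n>0$ be elementary. Then $y_n\varphi$ is elementary for every $\varphi\in\mathcal R$.*

**Proof.** For a positive elementary $t$, let $\mathcal B(t)$ be the set of bounded functions $\varphi$ such that $t\varphi$ is elementary. We first prove three rules, in which $s$ and $t$ are positive and elementary.

**R1** If $\varphi_1,\dots,\varphi_l\in\mathcal B(t)$ and $\Theta$ is analytic near their limit, then $\Theta(\varphi_1,\dots,\varphi_l)\in\mathcal B(t)$.

**R2** If $t\preceq s$, then $\mathcal B(s)\subseteq\mathcal B(t)$.

**R3** If $t\preceq s$ and $a>0$ is rational, then $(t/s)^a\in\mathcal B(t)$.

For R1, take a definable $C^2$ function $\psi$ with compact support that equals $\Theta$ near the limit. Put $h(\sigma,v):=|\sigma|\psi(v/\sigma)$ for $\sigma\ne0$, and $h(0,v):=0$. Then $h$ is even, positively homogeneous, and $C^2$ away from the origin. On the unit sphere, the Hessians of $h$ and $\|\cdot\|$ annihilate the radial direction, and the latter is the identity on its orthogonal complement. Hence $h+C\|\cdot\|$ is a smooth norm for large $C$, and $h$ is elementary. Now $t\,\Theta(\varphi_1,\dots,\varphi_l)=h(t,t\varphi_1,\dots,t\varphi_l)$.

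For R2, let $\varphi\in\mathcal B(s)$. Since $t/s\in\mathcal B(s)$, R1 gives $(t/s)\varphi\in\mathcal B(s)$. So $t\varphi$ is elementary.

For R3, let $N$ be the $(1+a)$-norm of $(s,t)$. Then $N/s\in\mathcal B(s)$, and its limit is at least $1$. By R1, $(t/s)^{1+a}=(N/s)^{1+a}-1\in\mathcal B(s)$. So $t(t/s)^a$ is elementary.

By R1, it now suffices to show that every bounded monomial $m$ in $y_1,\dots,y_k$ belongs to $\mathcal B(y_k)$. We use induction on $k$, starting with $y_0:=1$. Put $t:=y_k$ and $s:=y_{k-1}$, so that $t\preceq s\preceq1$. The induction hypothesis, applied to $\mu/s$, shows that
$$\text{every monomial }\mu\preceq s\text{ in }y_1,\dots,y_{k-1}\text{ is elementary.}\tag{10}$$
Let $a$ be the exponent of $t$ in $m$. If $a=0$, use the induction hypothesis and R2. Otherwise $m=(t/\mu)^a$ for a monomial $\mu$ in $y_1,\dots,y_{k-1}$.

Suppose that $a>0$, so that $t\preceq\mu$. If $\mu\preceq s$, use (10) and R3. If $s\preceq\mu$, write $m=(t/s)^a(s/\mu)^a$. The first factor is in $\mathcal B(t)$ by R3, and the second by the induction hypothesis and R2.

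Suppose that $a<0$, so that $\mu\preceq t$. Since $\mathcal B(t)$ is closed under products, we may assume that $m=(\mu/t)^{1/p}$ with an integer $p\ge2$. By (10), $w:=s^{1-1/p}\mu^{1/p}$ is elementary. If $w\preceq t$, then
$$m=(w/t)\,(t/s)^{1-1/p}\in\mathcal B(t).$$

There remains the case $\mu\preceq t\preceq w$. Put $u:=w^{1-1/p}\mu^{1/p}$ and $r:=\|(u,t,w)\|$. We have $u\preceq w\preceq s$, so $u$ and $r$ are elementary by (10). Also $w\le r\preceq w$. The functions $u^p/r^{p-1}$ and $r^{p+1}$ are elementary, by R1 applied to $\mathcal B(r)$ and $\mathcal B(1)$. Moreover,
$$u^p/r^{p-1}\le\mu\preceq t,\qquad r^{p+1}\preceq w^p=s^{p-1}\mu\preceq t.$$
By R1 and R2, the function
$$\omega:=\frac wr\left(1+\Big(\frac{u^p}{r^{p-1}t}\Big)^2+\Big(\frac{r^{p+1}}t\Big)^2\right)^{1/2}$$
belongs to $\mathcal B(t)$, and its limit is positive. Substitution in (7) gives
$$\rho_p(u,t,w)=t\,m\,\omega^{1-1/p}.$$
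Thus $m\,\omega^{1-1/p}\in\mathcal B(t)$, and R1 yields $m\in\mathcal B(t)$. $\square$

**Proof of Theorem 4.** The "if" part is clear. For the converse, extend $f$ to a definable Lipschitz function on $\mathbf R^n$. We show by induction on $n$ that such a function agrees with an elementary function on any given compact cube $Q$. The case $n=0$ is trivial.

*Step 1: $f$ is eventually elementary for every ultrafilter $\mathcal U$ containing $Q$.* If $\mathcal U$ is not generic, it contains a bounded set of dimension less than $n$, and hence a piece (1) of dimension less than $n$. Such a piece is covered by finitely many definable Lipschitz graphs in orthonormal coordinates. This is clear for the first form in (1). For the second, $\dim D<n-1$, so it follows by induction on the ambient dimension, applied to $D$. Thus $\mathcal U$ contains a graph $x_n=\alpha(x')$. Eventually $f(x)=f(x',\alpha(x'))$, and the induction hypothesis applies.

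Let $\mathcal U$ be generic. Apply Lemma 4 to $f$ and its first partial derivatives. These functions and the derivatives of the $\vartheta_i$ are bounded, so they belong to $\mathcal R$. Each $\partial x_i/\partial y_j$ is a polynomial in the derivatives of the $\vartheta_l$. Hence every $\partial f/\partial y_j$ belongs to $\mathcal R$.

Each $y_j$ is eventually elementary, by the induction hypothesis applied to $\vartheta_j$. Renumber the coordinates so that eventually $y_1\ge\dots\ge y_n$. Lemmas 5 and 6 give an elementary $e$ such that eventually $\partial(f-e)/\partial y_n=0$.

In the coordinates $y$, take a bounded open cell in $\mathcal U$ on which $f-e$ is smooth and this identity holds. On this cell, $f-e=f_0(y_1,\dots,y_{n-1})$, where $f_0$ is definable and smooth on the base. Its gradient is bounded, because $f-e$ is Lipschitz in $y$ on bounded sets. Decompose the base by Theorem 1(a), and keep the piece that eventually contains $(y_1,\dots,y_{n-1})$. On this quasiconvex piece, $f_0$ is Lipschitz. After extension, the induction hypothesis applies to $f_0$. Hence $f=e+f_0(y_1,\dots,y_{n-1})$ is eventually elementary.

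*Step 2: Gluing.* Consider the definable subsets of $Q$ on which $f$ agrees with some elementary function. Finitely many of them cover $Q$. Otherwise their complements in $Q$ would have the finite intersection property and would lie in an ultrafilter, contrary to Step 1. By Theorem 1(a), we obtain a finite cover of $Q$ by nonempty sets $E_j\subseteq Q$ of the form (1), with $f=e_j$ on $E_j$ and $e_j$ elementary.

For each $j$, use the coordinates in (1), putting $\beta:=\alpha$ for the first form. Extend $\alpha,\beta$ to definable $L$-Lipschitz functions on $\mathbf R^{n-1}$, and set
$$\delta_j(x):=(1+2L)\operatorname{dist}(x',D)+(\alpha(x')-x_n)_++(x_n-\beta(x'))_+.$$
By the induction hypothesis, $\delta_j$ agrees on $Q$ with an elementary function. It vanishes on $E_j$. Also $\delta_j\ge\operatorname{dist}(\cdot,E_j)$, as we see by moving $x'$ to a nearest point $z'\in\operatorname{cl}D$ and then moving $x_n$ into $[\alpha(z'),\beta(z')]$.

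Let $C$ be a Lipschitz constant on $Q$ for all the functions $f-e_j$. Then $e_j-C\delta_j\le f$ on $Q$, with equality on $E_j$. Therefore $f=\max_j(e_j-C\delta_j)$ on $Q$. $\square$

## 4 Examples and Applications

### 4.1 The Number of Layers

Consider a factorization as in Theorem 2(b). Let $I(x)$ be the set of indices $j$ for which the argument $v$ of the $j$th layer vanishes at $x$. By continuity, $I(x')\subseteq I(x)$ for $x'$ near $x$. By the chain rule for directional derivatives, $x\mapsto F'(x;h)$ is continuous on every set on which $I$ is constant.

**Example 1** For $0\le d<n$, consider the semialgebraic convex Lipschitz function
$$f(x):=\sum_{i=1}^{d+1}\|(x_i,\dots,x_n)\|.$$
Its nonsmooth set is $\mathbf R^d\times\{0\}$. We claim that it needs $d+1$ layers.

Let $e_i$ be the $i$th unit vector. Put $x^0:=0$ and $x^i:=x^{i-1}+\varepsilon_ie_i$ for $i=1,\dots,d+1$, with the numbers $\varepsilon_i>0$ chosen successively. In the direction $-e_i$, the $i$th term of $f$ has derivative $1$ at $x^{i-1}$ and $-1$ at $x^i$. The earlier terms are smooth near $x^{i-1}$, and the later terms do not depend on $x_i$. Hence
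$$f'(x^i;-e_i)-f'(x^{i-1};-e_i)\to-2\quad\text{as }\varepsilon_i\downarrow0.$$
So $I(x^i)$ is a proper subset of $I(x^{i-1})$ for small $\varepsilon_i$. It follows that $\ell\ge d+1$.

**Example 2** Let $\{a_i\}$ be dense in $\mathbf R^n$, and put $f(x):=\sum_i2^{-i}(\|x-a_i\|-\|a_i\|)$. This function is Lipschitz and convex, hence semismooth, but is smooth on no nonempty open set. It has no factorization as in Theorem 2(b), even with factors that are not definable. Indeed, near a point where $I(x)$ has the fewest elements, $I$ is constant and the composition is smooth.

### 4.2 The Need for Root Functions

Positively homogeneous functions that are smooth away from the origin are the basic AS functions singled out in [21, Theorem 5]. One might expect them to suffice in Theorem 4. They do not, even if we also admit all smooth functions and drop definability.

**Example 3** The function
$$f(x_1,x_2):=\min\big\{|x_1|,\ |x_2|\sqrt{|x_1|}\big\}$$
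is semialgebraic. It is locally Lipschitz, because $f=|x_1|$ on $\{|x_1|\le x_2^2\}$ and the second expression has locally bounded derivatives on $\{|x_1|>x_2^2\}$, uniformly up to the boundary. We claim that on no neighborhood of the origin is $f$ a finite composition of smooth functions and positively homogeneous functions smooth away from the origin.

Suppose it is. For each subexpression $e$ and $t\ge0$, put
$$e_\varepsilon(t):=\frac{e(\varepsilon^2t,\varepsilon)-e(0,\varepsilon)}{\varepsilon^2}.$$
We show by induction on the expression that, along a suitable sequence $\varepsilon\downarrow0$, each $e_\varepsilon$ converges pointwise to a function of the form $\hat e(t)=at+O(1)$ as $t\to\infty$. This is clear for the coordinates. Let $e=h(v)$, where $v$ is a tuple of subexpressions with $\hat v(t)=at+O(1)$.

If $h$ is smooth, then $\hat e=\nabla h(v(0,0))^T\hat v$. If $h$ is positively homogeneous, then $e_\varepsilon=h(b_\varepsilon+v_\varepsilon)-h(b_\varepsilon)$ with $b_\varepsilon:=v(0,\varepsilon)/\varepsilon^2$. Along a subsequence, one of two cases occurs.

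- $b_\varepsilon\to b$. Then $\hat e(t)=h(b+\hat v(t))-h(b)=h(a)t+O(1)$, since $h$ is Lipschitz.
- $\|b_\varepsilon\|\to\infty$ and $b_\varepsilon/\|b_\varepsilon\|\to b$. Then $\hat e=\nabla h(b)^T\hat v$, since $\nabla h$ is homogeneous of degree zero.

This completes the induction. But $f_\varepsilon(t)=\min\{t,\sqrt t\}$ for every $\varepsilon>0$, and this is not of the form $at+O(1)$.

### 4.3 Nonsmooth Equations and Smoothing Functions

In the Fischer–Burmeister reformulation of a complementarity problem, nonsmoothness enters only through functions with a single nonsmooth point. Theorem 2 shows that every tame Lipschitz equation has a reformulation of this kind.

**Corollary 1** *Let $F:\mathbf R^n\to\mathbf R^n$ be Lipschitz and definable in an o-minimal structure. After the addition of variables, $F(x)=0$ is equivalent to a square system whose nonsmooth terms are $H_1(v_1),\dots,H_\ell(v_\ell)$. Here $\ell\le n$, the $v_j$ are disjoint blocks of unknowns, and each $H_j$ is definable, Lipschitz, and smooth away from the origin.*

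**Proof.** If $\ell=0$ in Theorem 2(b), there is nothing to prove. Otherwise introduce unknowns $\xi_j=(u_j,v_j)$ and take the equations $\xi_1=F_0(x)$, $\xi_{j+1}=\Phi_j(\xi_j)$ for $j<\ell$, and $\Phi_\ell(\xi_\ell)=0$. $\square$

Theorem 4 applies, on compact semialgebraic sets, to the ordered eigenvalues of a symmetric matrix, to the entries of the projection onto a closed convex semialgebraic set, and to distance functions of semialgebraic sets. For all such functions it gives a formula that is stable under absolute errors. It also extends to them the familiar smoothing of $|s|$ by $\sqrt{s^2+t^2}$; see [2] and [21, Subsection 4.3].

**Corollary 2** *Let $f$ be Lipschitz and subanalytic on a compact subanalytic set $K$, and fix an elementary formula for it.*

**(a)** *There is a constant $C$ such that, if each operation in the formula is performed with absolute error at most $\varepsilon\le1$, then the result differs from $f(x)$ by at most $C\varepsilon$ for all $x\in K$.*

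**(b)** *Replace each norm $N(v)$ in the formula by $\sqrt{N(v)^2+t^2}$, and each $\rho_p(u,v,w)$ by $\rho_p(u,v,\sqrt{w^2+t^2})$. The resulting function $\tilde f(x,t)$ is semismooth on $\mathbf R^{n+1}$, is smooth where $t\ne0$, and satisfies $\tilde f(\cdot,0)=f$ on $K$.*

**Proof.** (a) This follows by induction on the formula, since every operation is Lipschitz on bounded sets.

(b) The function $\tilde f$ is elementary, and hence semismooth. For $t\ne0$ each new operation is smooth, because $N^2$ is smooth and the argument of $\rho_p$ is nonzero. For $t=0$ we recover the original operations, since $\rho_p$ is even in $w$. $\square$

We do not know whether a strongly semismooth definable function always has a factorization with strongly semismooth factors. Nor have we determined whether the norms in Theorem 4 can be chosen semialgebraic when $f$ is semialgebraic.

## 5 Appendix

**Proof of Lemma 1.** (a) We use Federer's argument for sets of positive reach [7]. Let $T_0$ be the set of points $z+w$ with $z\in M$ and $\operatorname{dist}(z+2w,M)=2\|w\|$. For two such points $x=z+w$ and $x'=z'+w'$, we have
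$$\|z+2w-z'\|^2\ge4\|w\|^2,\qquad\|z'+2w'-z\|^2\ge4\|w'\|^2.$$
Expanding and adding gives $(x-x')^T(z-z')\ge\frac12\|z-z'\|^2$. So $\pi(x):=z$ is well defined and $2$-Lipschitz on $T_0$, and it is a nearest point of $M$ to $x$.

By the tubular neighborhood theorem, $T_0$ is a neighborhood of $M$, the mapping $\pi$ is $C^{r-1}$ near $M$, and the assertion about short normal vectors holds. Let $T_M$ be the largest open subset of $T_0$ on which $\pi$ is $C^{r-1}$. This set is definable.

(b) Let $A$ be the set, and put $d:=\min\{1,\operatorname{dist}(\cdot,A)\}$. On the complement of $A$, Theorem 1(b) gives a definable smooth $g$, with bounded gradient, such that $|g-d|<d/2$. Extend $g^2$ by zero on $A$. The extension is $O(d^2)$ and its gradient is $O(d)$, so it is smooth and Lipschitz.

(c) We may assume that $m=1$ and $Y\ne\emptyset$. Let $H_0$ be a definable Lipschitz extension of $h\circ\pi$ from $T_M$ to $\mathbf R^N$. The set
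$$A:=\{x\in\Omega:\operatorname{dist}(x,\Omega\setminus T_M)\le\operatorname{dist}(x,Y)\}$$
is closed in $\Omega$, is disjoint from $Y$, and is a neighborhood of $\Omega\setminus T_M$. Let $\tau_1,\tau_2$ be given by (b), with zero sets $\operatorname{cl}Y$ and $\operatorname{cl}A$. Then $\chi:=\tau_1/(\tau_1+\tau_2)$ is smooth on $\Omega$, vanishes on $Y$, and equals $1$ on $A$.

By Theorem 1(b), there is a definable smooth $H_1$ on $\Omega$, with bounded gradient, such that
$$|H_1-H_0|<\min\Big\{\operatorname{dist}(\cdot,\mathbf R^N\setminus\Omega),\ \frac1{1+\|\nabla\chi\|}\Big\}.$$
Put $H:=H_0+\chi(H_1-H_0)$ on $\Omega$, and $H:=H_0$ elsewhere. The added term is locally Lipschitz on $\Omega$ with a uniform constant, and it tends to zero at the boundary of $\Omega$. So $H$ is Lipschitz. It is smooth on $\Omega\cap T_M$, equals $H_1$ near $\Omega\setminus T_M$, and equals $h$ on $Y$. $\square$

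**Proof of Lemma 2.** We remove from $U$ finitely many relatively closed definable sets of dimension less than $k$.

The nonsmooth set of $P$ has dimension at most $k$. So its closure meets $\{t=0\}$ in a set of dimension less than $k$, which we remove.

Let $\varphi$ be an entry of $P$ or $\partial_\zeta P$, and put $\bar\varphi:=\varphi/\sqrt{1+\varphi^2}$. The graph of $\bar\varphi$ has dimension $k+1$, so its frontier has dimension at most $k$. Hence, after a further removal, $\bar\varphi$ has only finitely many cluster values at each point $(\zeta,0)$. These values form an interval, because $\bar\varphi$ is continuous on small half-balls $\{t>0\}$ about that point. So $\varphi$ has a limit in $[-\infty,\infty]$ at each such point, and it extends continuously to $t=0$.

An entry of $\partial_\zeta P$ cannot have an infinite limit on a nonempty open set. Otherwise the mean value theorem along a coordinate segment would contradict the boundedness of $P$. After one more removal, all the limits are therefore finite.

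On the remaining set $U'$, both $P(\cdot,t)$ and $\partial_\zeta P(\cdot,t)$ converge uniformly on compact sets. Hence $P_0:=\lim_{t\downarrow0}P(\cdot,t)$ is bounded, definable, and smooth, and $P_0'=\lim_{t\downarrow0}\partial_\zeta P(\cdot,t)$. $\square$
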